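# Finding duplicates in longer and shorter data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the one-pass randomized space complexity of finding a duplicate in a stream of $n$ symbols from $[m]$. Gopalan and Radhakrishnan showed that $O(\log^3 m)$ bits suffice when $n>m$. Jowhari, Sağlam and Tardos reduced this to $O(\log^2 m)$, which is optimal for $n=m+1$, and left gaps for both longer and shorter streams.

For $n=m+s$ with $1\le s\le m$, we give a constant-error algorithm using $O(\log m+\log^2(m/s))$ bits, matching their lower bound. If $n\ge(1+\varepsilon)m$ for a fixed $\varepsilon>0$, then $O(\log m)$ bits suffice even for polynomially small failure probability. For $n=m-s$ with $2\le s\le m/2$ and constant two-sided error, we improve their bound $O(\log^2m+s\log m)$ to $O(\log^2 m+s\log m/\log s)$. We prove a matching lower bound when $s\ge 2^{\sqrt{\log m}}$.

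## 1 Introduction

Spotting a repeated record is a basic task in data cleaning and traffic monitoring. A streaming algorithm cannot in general do it in sublinear memory. The situation changes when the length of the stream is close to the size of the alphabet or exceeds it, because counting then gives information about where the repeats are. This paper asks how much memory is needed at each length.

**PROBLEM 1.** FINDDUPLICATE$(n)$: *Read $n$ symbols from $[m]$. Output a symbol that occurs more than once, or Fail if there is none.*

The algorithm knows $m$ and $n$ and makes one pass. Unless stated otherwise, it must be correct with probability at least $3/4$ on every input.

### 1.1 Related work

Muthukrishnan [Mut05] posed the problem for $n>m$. For $n=m+1$, Tarui [Tar07] showed that deterministic algorithms with a constant number of passes need polynomial space. The main theorem of Gopalan and Radhakrishnan [GR09] gives a randomized algorithm with $O(\log^3m)$ bits for every $n>m$. The best bounds known to us are the following.

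**Length $m+1$:** Jowhari, Sağlam and Tardos [JST11] proved that the complexity is $\Theta(\log^2m)$, so this case admits no further saving. Kapralov et al. [KNP+17] proved the lower bound $\Omega(\min\{m,t\log^2(m/t)\})$ for error $2^{-t}$.

**Length $m+s$:** The upper bound is $O(\min\{\log^2m,(m/s)\log m\})$, and the lower bound is $\Omega(\log m+\log^2(m/s))$ [JST11, Section 3].

**Length $m-s$:** For $s\le m/2$, the upper bound is $O(\log^2m+s\log m)$ [JST11, Theorem 4], and the lower bound is $\Omega(\log^2m+s)$ [GR09, JST11].

Both gaps are pointed out in [JST11].

### 1.2 Our results

Our main theorem replaces the bound of [GR09] by the optimal one at every length $n>m$.

**THEOREM 1.** *For $1\le s\le m$ and $0<\delta\le1/4$, FINDDUPLICATE$(m+s)$ can be solved with error at most $\delta$ in space*
$$O\Big(\log m+\log\frac1\delta\cdot\log^2\frac{m}{\delta s}\Big).$$
*Hence its constant-error complexity is $\Theta(\log m+\log^2(m/s))$.*

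For example, at $s=m/2^{\sqrt{\log m}}$ the space falls from $O(\log^2m)$ to $O(\log m)$. Streams longer than $2m$ can be truncated.

For $n=2m$, repeating the known algorithm until it fails with probability $1/m$ costs $\Theta(\log^2m)$ bits. We remove this overhead.

**THEOREM 2.** *Fix $\varepsilon,\kappa>0$. For $n\ge(1+\varepsilon)m$, there is an algorithm using $O(\log m)$ bits that never outputs a non-duplicate and returns Fail with probability at most $m^{-\kappa}$.*

For shorter streams, neither of the known bounds is tight in general.

**THEOREM 3.** *For $2\le s\le m/2$, FINDDUPLICATE$(m-s)$ can be solved in space $O(\log^2m+s\log m/\log s)$.*

The error here is two-sided, as in [GR09]. The algorithm of [JST11] has the additional property of never erring on a duplicate-free stream.

**THEOREM 4.** *For $2\le s\le m/2$, every one-pass randomized algorithm for FINDDUPLICATE$(m-s)$ uses space*
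$$\Omega\Big(s\cdot\min\Big\{\frac{\log m}{\log s},\ \sqrt{\log m}\Big\}\Big).$$

Thus Theorem 3 is optimal for $s\ge2^{\sqrt{\log m}}$. By the $\Omega(\log^2m)$ bound, it is also optimal for $s\le\log m\log\log m$. Between these thresholds we leave a gap of a factor $O(\sqrt{\log m}/\log s)$.

### 1.3 Sketch of the arguments

The algorithms of [GR09, JST11] for length $m+1$ depend only on the frequency vector. For longer streams we also use the order of arrival. Cut the stream into $O(m/s)$ blocks, and in each block follow one random position to see whether its symbol returns. This is a simple form of the pick-and-drop sampling of Braverman and Ostrovsky [BO13].

Our observation is that if this test is unlikely to succeed, then half of the surplus $s$ survives when each symbol is counted only once per block. These truncated counts are small. A pairwise independent sample of $\mathrm{poly}(m/s)$ symbols therefore inherits a surplus, and we run the algorithm of [JST11] on that small alphabet.

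For shorter streams, [JST11] recovers all the missing symbols. We avoid this by hashing into $O(s)$ cells and voting, as in Count-Sketch [CCF02]. We spend only $O(1)$ bits per cell, and each repetition discards all but an $s^{-\Omega(1)}$ fraction of the false candidates.

For the lower bound, we replace a segment of the stream by another that leads to the same memory state but omits the eventual duplicate $x$. We arrange that almost all the new symbols are ones missing from the original stream. The algorithm's answer can then be computed from data independent of $x$, together with a correction that carries little information. The resampling step resembles the one in proofs of the spread lemma [MNSZ22]. The coordinate-by-coordinate coupling follows Marton's method [Mar86], in the spirit of Talagrand's sprinkling inequalities [Tal95].

## 2 Preliminaries

Logarithms are to base 2, and we assume that $m$ is large. Our upper bounds count stored random bits. Our lower bound allows non-uniform algorithms with a free clock and a free random string.

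For $f\in\mathbb Z^N$, let $\ell(f)=\sum_i|f[i]|$ and $\ell^+(f)=\sum_i\max\{f[i],0\}$. Let $n_i$ be the number of occurrences of $i$. As in [GR09], one maintains the vector $f[i]=n_i-1$ by starting with an increment $-1$ for each symbol. Its positive coordinates are the duplicates.

**PROPOSITION 2.1** ([JST11]). *For $1/N\le\delta\le1/4$, there is a one-pass algorithm* Positive$(N,\delta)$ *using $O(\log(1/\delta)\log^2N)$ bits that reads at most $3N$ increments $\pm1$ to a vector $f\in\mathbb Z^N$ and returns an index or Fail. It returns an index with $f[i]\le0$ with probability at most $1/N$. If $f\neq0$ and $\ell^+(f)\ge\ell(f)/3$, it returns Fail with probability at most $\delta$.*

This is the $L_1$-sampler of [JST11, Theorem 1], used as in Theorems 3 and 4 there. One runs $O(\log(1/\delta))$ copies and accepts a sample whose estimated value is positive.

Fix a prime $m<p\le2m$. A *seed* is a pair $(\alpha,\alpha')\in\mathbb Z_p^2$, identified with the map $h(i)=(\alpha i+\alpha')\bmod p$. For a random seed, the values $h(i)$ are uniform and pairwise independent, and $h$ is a bijection except with probability $1/p$.

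The next fact is the Chernoff bound for random walks [Gil98], applied to an explicit constant-degree expander on $\mathbb Z_p^2$ [GG81].

**PROPOSITION 2.2.** *For $t=O(\log m)$, one can store a random sequence of seeds $h_1,\dots,h_t$ in $O(\log m)$ bits and evaluate any of them in $O(\log m)$ space, with the following guarantee. For each constant $\gamma>0$ and each set of seeds of density at least $\gamma$, at least $\gamma t/2$ of the $h_r$ lie in the set, except with probability $O(2^{-\Omega(t)})$.*

## 3 Shrinking the Alphabet

Let $n\le2m$. Cut the stream into blocks of length $b$, of which the last may be shorter. A position is *live* if its symbol occurs again later in the same block. Let $R$ be the number of live positions.

> **ALGORITHM 1.** BLOCK$(b)$
>
> In each block, pick $j\in[b]$ uniformly and independently. Store the block's $j$-th symbol, if there is one. Return it if it recurs in that block.
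>
> If no block yields a symbol, return Fail.

**LEMMA 3.1.** Block$(b)$ *uses $O(\log m)$ bits, never outputs a non-duplicate, and returns Fail with probability at most $e^{-R/b}$.*

**Proof:** A block with $R_j$ live positions succeeds with probability $R_j/b$, independently of the other blocks. ∎

The next lemma handles the streams on which Block does badly.

**LEMMA 3.2** (Shrinking). *Suppose that $n=m+s$, that there are at most $B$ blocks, and that $R<s/2$. For an integer $1\le U<m$ and a random seed $h$, let $V=\{i\in[m]:h(i)<U\}$. Then more than $|V|$ positions hold symbols of $V$, except with probability $8B^2(m/s)^2/U$.*

**Proof:** Let $g_i$ be the number of blocks containing $i$. Each such block has exactly one occurrence of $i$ that is not live. Hence
$$\sum_{i\in[m]}(g_i-1)=n-R-m>s/2,\qquad |g_i-1|\le B.$$
Put $Z=\sum_{i\in V}(g_i-1)$ and $\rho=U/p\ge U/(2m)$. Then $\mathbb E Z>\rho s/2$, and pairwise independence gives $\mathrm{Var}\,Z\le\rho mB^2$. By Chebyshev's inequality,
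$$\Pr[Z\le0]\le\frac{4mB^2}{\rho s^2}\le\frac{8B^2(m/s)^2}{U}.$$
Since $n_i\ge g_i$, the event $Z>0$ implies $\sum_{i\in V}n_i>|V|$. ∎

## 4 FINDDUPLICATE in Longer Streams

Set $\Lambda=m/(\delta s)$, $b=\max\{1,\lfloor\delta s/6\rfloor\}$ and $U=\lceil5000\Lambda^4\rceil$.

> **ALGORITHM 2.** FIND DUPLICATE, $n=m+s$
>
> **Step 1:** If $U<m$, pick a random seed $h$. Otherwise let $h(i)=i-1$. Let $V=\{i\in[m]:h(i)<U\}$.
>
> **Step 2:** Run Block$(b)$.
>
> **Step 3:** In parallel, if $h$ is injective, run Positive$(U,\delta/4)$ on the coordinates $0,\dots,U-1$. Feed it $(h(i),-1)$ for each $i\in V$. Then feed it $(h(x),+1)$ for each of the first $|V|+1$ stream entries $x$ that lie in $V$.
>
> **Step 4:** Return the symbol found in Step 2, if any. Otherwise return the preimage in $V$ of the index found in Step 3, if any. Otherwise return Fail.

**Proof of Theorem 1:** The set $V$ is represented by $h$, so the space is $O(\log m+\log(1/\delta)\log^2U)$, as claimed.

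Suppose $R\ge s/2$. Then $b\ge2$, so $b\le\delta s/6$. By Lemma 3.1, Step 2 fails with probability at most $e^{-3/\delta}\le\delta$.

Suppose $R<s/2$. Since $b\ge\delta s/12$, there are at most $25\Lambda$ blocks. If $U<m$, Lemma 3.2 shows that Step 3 finds $|V|+1$ entries in $V$, except with probability
$$5000\,\delta^2\Lambda^4/U\le\delta^2\le\delta/4.$$
Also, $h$ is injective except with probability $1/p\le1/U\le\delta/4$. If $U\ge m$, both events are certain.

When both events hold, the vector given to Positive has coordinate sum $1$, and its positive coordinates correspond to duplicates. Positive returns one of them except with probability $\delta/4+1/U\le\delta/2$. The total error is at most $\delta$.

The matching lower bound for constant $\delta$ is that of [JST11]. ∎

### 4.1 High probability in logarithmic space

**Proof of Theorem 2:** We may assume $\varepsilon\le1$ and truncate the stream so that $(1+\varepsilon)m\le n\le2m$. The *mass* of a set of symbols is its total number of occurrences. The duplicates have mass at least $n-m\ge\varepsilon n/2$.

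Throughout, $K$ ranges over powers of two. Choose a constant power of two $K_0$ with $\sum_{K\ge K_0}K^{-1/2}\le\varepsilon/6$. Let $T$ be the least power of two exceeding $48\kappa\ln m/\varepsilon$. At least one of the following holds:

- (a) The symbols with $n_i>T$ have mass at least $\varepsilon n/6$.
- (b) The symbols with $2\le n_i\le K_0$ have mass at least $\varepsilon n/6$.
- (c) For some $K_0\le K<T$, the symbols with $K<n_i\le2K$ have mass at least $n/\sqrt K$.

We run a procedure for each case in parallel. Each reports only symbols that it has seen twice. They share seeds $h_1,\dots,h_t$ from Proposition 2.2, where $t$ is a large constant times $\log m$. A seed that is not injective reports nothing.

By *$K$-blocks* we mean blocks of length $\lceil2n/K\rceil\le4n/K$. There are at most $K/2$ of them. So if $n_i>K$, at least half the occurrences of $i$ are live.

*Case (a).* Run Block on the $T$-blocks. There are at least $\varepsilon n/12$ live positions, so it fails with probability at most $e^{-\varepsilon T/48}\le m^{-\kappa}$.

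*Case (b).* For each $r$, count up to two occurrences of $h_r^{-1}(0)$. There are at least $\varepsilon n/(6K_0)$ duplicates, so a constant fraction of all seeds succeed. By Proposition 2.2, the failure probability is $2^{-\Omega(t)}$.

*Case (c).* Do the following for every $K_0\le K<T$. Say that $h$ *watches* a position if its symbol $i$ has $h(i)<8K^2$. Divide $[t]$ into at most $t/\sqrt K+1$ teams of consecutive indices, each of size at most $2\sqrt K$.

At the start of each $K$-block, each team independently picks a uniform member $r$ and a uniform $j\in[132K]$. It stores the hash value at the $j$-th position of the block that $h_r$ watches. It reports the symbol if that value recurs in the block.

A team needs $O(\log K)$ bits, and one position counter gives all block boundaries. The total space is
$$O(\log m)+\sum_{K<T}(t/\sqrt K+1)\,O(\log K)=O(\log m).$$

Fix the $K$ given by (c). Let $\mathcal L$ be the set of live positions whose symbols have $K<n_i\le2K$, so $|\mathcal L|\ge n/(2\sqrt K)$. Put $\rho=8K^2/p$, so that $4K^2\le\rho n\le16K^2$.

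For a random seed, let $Z'$ count the watched positions of $\mathcal L$. Let $Z$ count those that are also among the first $132K$ watched positions of their block. Then $\mu=\mathbb EZ'\ge2K^{3/2}$, and pairwise independence gives
$$\mathbb EZ^2\le\mathbb EZ'^2\le\mu^2+2K\mu\le2\mu^2.$$

Given that a position of $\mathcal L$ is watched, its block has at most $2K+4\rho n/K\le66K$ watched positions in expectation. Markov's inequality gives $\mathbb EZ\ge\mu/2$. By the Paley–Zygmund inequality, $Z\ge\mu/4\ge K^{3/2}/2$ with probability at least $1/32$.

Call a seed *good* if it is injective and satisfies this bound on $Z$. Except with probability $2^{-\Omega(t)}$, there are $\Omega(t)$ good seeds among the $h_r$. Given the seeds, the trials made by the teams in the different blocks are independent. Each good seed adds at least
$$\frac{K^{3/2}/2}{2\sqrt K\cdot132K}=\frac1{528}$$
to the sum of their success probabilities. So all trials fail with probability $2^{-\Omega(t)}$.

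A large enough constant in $t$ makes the failure probability at most $m^{-\kappa}$ in cases (b) and (c). ∎

## 5 FINDDUPLICATE in Shorter Streams

For bounded $s$, Theorem 3 follows from [JST11, Theorem 4], so assume $s\ge40^4$. We first treat vectors of small norm with few positive coordinates.

Choose powers of two $g,G$ with $\log s\le g<2\log s$ and $24s\le Gg<48s$. Choose a prime $q\in[s^9,2s^9]$. We use $G$ groups of $g$ cells, and keep just one fingerprint per group.

> **ALGORITHM 3.** SIFT$(f)$
>
> Run $t=\lceil16\log m/\log s\rceil+100$ independent rounds in parallel.
>
> **Step 1:** In each round, pick a uniform pairwise independent map $i\mapsto(\gamma(i),b(i))\in[G]\times[g]$ and a uniform $r\in\mathbb Z_q^g$.
>
> **Step 2:** Let $v^\gamma\in\mathbb Z^g$ list the sums of $f$ over the cells of group $\gamma$. Maintain only $F_\gamma=r\cdot v^\gamma\bmod q$, for each $\gamma$.
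>
> **Step 3:** The round *accepts* $i$ if $F_{\gamma(i)}\equiv r\cdot v\pmod q$ for some $v\in\mathbb Z^g$ with $1\le v_{b(i)}\le3s$ and $\sum_{b\ne b(i)}|v_b|\le g$.
>
> **Return** the least $i$ accepted in at least half the rounds, or Fail if there is none.

**LEMMA 5.1.** Sift *uses $O(\log^2m+s\log m/\log s)$ bits. Suppose $\ell(f)\le3s$ and $f$ has at most $200\sqrt s$ positive coordinates. Then with probability at least $0.99$,* Sift *returns a positive coordinate if there is one, and Fail otherwise.*

**Proof:** A round stores $O((G+g)\log q+\log m)=O(s+\log m)$ bits. Step 3 enumerates $i$ and $v$ within the same space. This gives the space bound.

Let $f[i]>0$. Another nonzero coordinate falls in the cell of $i$ with probability at most $3s/(Gg)\le1/8$. The other coordinates in its group have expected total absolute value at most $3s/G\le g/8$, so this total exceeds $g$ with probability at most $1/8$. If neither event occurs, $v^{\gamma(i)}$ is a witness in Step 3. So each round accepts $i$ with probability at least $3/4$. By Hoeffding's inequality, fewer than half accept it with probability at most $e^{-t/8}\le e^{-12}$.

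Let $f[i]\le0$. A positive coordinate falls in its cell with probability at most $9/\sqrt s$. Otherwise the cell has sum at most $0$, so every candidate $v$ differs from $v^{\gamma(i)}$ in coordinate $b(i)$ by a number in $[1,6s]$. Each candidate then matches with probability $1/q$. The number of candidates is at most $3s\cdot2^g\binom{2g}{g}\le3s^7$. So a round accepts $i$ with probability at most $10/\sqrt s$.

The probability that some such $i$ is accepted in half the rounds is therefore at most
$$m\,2^t(10/\sqrt s)^{t/2}\le m\,s^{-t/8}\le1/m.\qquad∎$$

### 5.1 The Final Algorithm

Let $f[i]=n_i-1$. Let $\rho\in[s^{-1/2},2s^{-1/2}]$ be a power of two. Choose $V\subseteq[m]$ by including symbols pairwise independently with probability $\rho$.

> **ALGORITHM 4.** FIND DUPLICATE, $n=m-s$
>
> Run these in parallel: (1) Positive$(m,1/100)$ on $f$; (2) Sift on the restriction of $f$ to $V$; (3) Sift on $f$.
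>
> Return the first answer, in this order, that is not Fail. If there is none, return Fail.

**Proof of Theorem 3:** The space bound follows from Proposition 2.1 and Lemma 5.1. Note that $\ell(f)=s+2\ell^+(f)$. If $\ell^+(f)>s$, then $\ell^+(f)\ge\ell(f)/3$, and (1) returns a duplicate with probability at least $0.99-1/m$.

Otherwise $\ell(f)\le3s$, and the number $D$ of duplicates is at most $s$. Procedure (1) returns a non-duplicate with probability at most $1/m$. By Markov's inequality, $V$ contains more than $200\sqrt s$ duplicates with probability at most $0.01$. So with probability at least $0.98$, procedure (2) is correct for the restricted vector.

If $D>200\sqrt s$, Chebyshev's inequality shows that $V$ contains a duplicate except with probability $1/(\rho D)\le0.01$. If $D\le200\sqrt s$, procedure (3) is correct except with probability $0.01$. In both cases the total error is at most $0.03+1/m$. ∎

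## 6 A Lower Bound for Shorter Streams

We use $+$ and $-$ for sums and differences of multisets, and treat tuples as multisets in such expressions. A *random multiset* consists of independent uniform symbols from $[m]$. Densities and relative entropies are taken with respect to the uniform distribution unless another is named.

### 6.1 Two probabilistic lemmas

**LEMMA 6.1** (Planting). *Let $V$ be a tuple of at most $v$ independent uniform symbols. Let $R$ consist of its entries at exactly $\rho$ positions, chosen by any randomized rule that may depend on $V$. Let $Q$ be an independent random multiset with $|Q|\ge10^5v^2$. Then $R+Q$ is within total variation distance $0.01$ of a random multiset of the same size.*

**Proof:** Order $R$ at random. Let $g$ be its density, and let $g_j$ be the density of any $j$ of its coordinates. Those coordinates come from one of at most $j!\binom vj$ ordered tuples of positions of $V$. Given $V$, each tuple has probability at most $1/(j!\binom\rho j)$. Thus $g_j\le\binom vj/\binom\rho j$. Since $\mathbb Eg_j=1$, the same bound holds for $\mathbb Eg_j^2$.

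A random ordering of $R+Q$ has density $\psi(z)=\mathbb E_\iota\,g(z_\iota)$, where $\iota:[\rho]\to[\rho+|Q|]$ is a uniform injection. If the images of $\iota$ and $\iota'$ share exactly $j$ points, then $\mathbb E_z[g(z_\iota)g(z_{\iota'})]=\mathbb Eg_j^2$. For independent injections, this happens with probability at most $\binom\rho j(\rho/|Q|)^j$. Therefore
$$\mathbb E\psi^2\le\sum_j\binom vj(\rho/|Q|)^j\le e^{v^2/|Q|}.$$
The distance is at most $\frac12\sqrt{\mathbb E\psi^2-1}\le0.01$. ∎

The next lemma hides a biased symbol in a uniform pair. The failure probability is linear in the relative entropy, whereas Pinsker's inequality would give only its square root.

**LEMMA 6.2** (Coupling). *Let $q$ be a density on $[m]$ with relative entropy $d$. There is a joint distribution of symbols $y,w,w'$ and a bit $e$, with $\beta=\Pr[e=1]$, such that:*

- *(a) $y$ has density $q$, and $\{w,w'\}$ is a random multiset;*
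- *(b) $w=y$ whenever $e=0$, and $\beta=O(d)$;*
- *(c) given $y$ and $e=0$, the law of $w'$ has relative entropy $O(d)$;*
- *(d) given $y$ and $e=1$, the pair $(w,w')$ has density at most $1/\beta$.*

**Proof:** Expectations here are over uniform symbols. Put
$$T=\{y:|q(y)-1|\le1/4\},\quad h=(q-1)\mathbf 1_T,\quad\eta=\mathbb Eh,\quad\tau=\mathbb E\big[|q-1|\mathbf 1_{T^c}\big].$$
Since $t\ln t-t+1=\Omega(\min\{(t-1)^2,|t-1|\})$ for $t\ge0$, we have $\tau+\mathbb Eh^2=O(d)$. Since $\mathbb E(q-1)=0$, we have $|\eta|\le\min\{\tau,1/4\}$. Define
$$\varphi(y,z)=(1-2|\eta|)\,\mathbf 1_T(y)\,\big(1+h(y)-h(z)\big).$$
Then $\varphi\ge0$ and $\varphi(y,z)+\varphi(z,y)\le2$. For $y\in T$ we have $q(y)\ge3/4$, so
$$\mathbb E_z\varphi(y,z)=(1-2|\eta|)(q(y)-\eta)\le q(y).$$

On $e=0$, give $(y,w')$ the sub-probability density $\varphi$ and set $w=y$. Thus $\beta=1-\mathbb E\varphi$. Given $e=1$, draw $y$ and $(w,w')$ independently, with respective densities
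$$\frac{q(y)-\mathbb E_z\varphi(y,z)}\beta\qquad\text{and}\qquad\frac{1-\frac12(\varphi(w,w')+\varphi(w',w))}\beta.$$
Then $y$ has density $q$, and the symmetrized density of $(w,w')$ is $1$. This gives (a) and (d).

Outside $T$ we have $q\le5|q-1|$, so $\mathbb E[\mathbf 1_T(q-\eta)]\ge1-6\tau$. Hence $\mathbb E\varphi\ge1-8\tau$, which gives (b).

Given $y$ and $e=0$, the density of $w'$ is $1+(\eta-h(w'))/(q(y)-\eta)$, and $q(y)-\eta\ge1/2$. Its $\chi^2$-divergence is at most $4\mathbb Eh^2$, which gives (c). ∎

### 6.2 The hard distribution

Suppose an algorithm uses $c$ bits. The known bound $c=\Omega(\log^2m+s)$ proves Theorem 4 unless $\log m\le s\le m^{1/100}$, so assume this range. Leaving one symbol unused changes $(m,s)$ to $(m-1,s-1)$. We may therefore assume $s=2u-1$ for an integer $u\ge2$.

Let $\Delta=\lceil c/u\rceil$. Since $u\Delta\le c+u=O(c)$, it suffices to prove
$$\log m=O\big(\Delta(\Delta+\log s)\big).\tag{6.1}$$
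We may assume $\Delta\le\sqrt{\log m}$. Define
$$a+1=2^{100(\Delta+1)},\qquad v=u(a+1),\qquad L=10^6cv^2\le m^{0.03+o(1)}.$$

Independently choose a uniform $X\in[m]^L$, a uniform $J\in[L]$, and a random multiset $W$ of size $2u$. Let $A$ be the multiset of $X$, and put $C=A-X_J+W$. The stream is $X$ followed by the symbols outside $C$ in increasing order.

With probability $1-o(1)$, all $L+2u$ random symbols are distinct. The stream then has length $m-s$, and $X_J$ is its only duplicate. By averaging, we can fix the algorithm's coins so that
$$\Pr[\mathrm{ans}(M,A-X_J+W)=X_J]\ge0.74.\tag{6.2}$$
Here $M$ is the state after $X$, and $\mathrm{ans}(M,C)$ is the output obtained by continuing from $M$. It is defined arbitrarily if $C$ has repeats.

Consider the first $10^4c$ consecutive segments $E_1,E_2,\dots$ of $X$, each of length $ua$. They occupy at most $L/100$ positions. By the chain rule,
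$$\sum_jI(M;E_j\mid E_{<j},A)\le c.$$
So for one fixed segment $E$ we can write $X=PEQ$, where
$$I(M;E\mid P,A)\le10^{-4},\qquad|P|\le L/100,\qquad|Q|\ge10^5v^2.\tag{6.3}$$

### 6.3 Exchanging a segment

We generate $E$ as follows. Let $D$ be an array of independent uniform symbols with rows $1,\dots,u$ and columns $0,\dots,a$. Let $\pi=(\pi_r)$ be independent uniform permutations of the columns, one for each row. Put $G_{r,j}=D_{r,\pi_r(j)}$. Columns $1,\dots,a$ of $G$, read in a fixed order, form $E$. The symbols $y_r=G_{r,0}$ are left out of the stream.

Let $\sigma$ be the state after $PE$. Draw a conditionally independent copy $\pi'$ of $\pi$ given $(P,D,\sigma)$, and define $G'$ and $E'$ from it in the same way. The suffix $Q$ is independent of all this.

Then $(P,G')$ has the same law as $(P,G)$. Moreover $PE'$ also leads to $\sigma$, so $PE'Q$ leads to $M$.

Pick an independent uniform row $i$, and set
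$$x=G'_{i,0},\qquad k=\pi_i^{-1}(\pi'_i(0)),\qquad\Theta=(P,E,i,k).$$
Thus $x=G_{i,k}$. This entry is left out of $E'$, and it belongs to $E$ unless $k=0$.

**LEMMA 6.3.** *We have $\Pr[k=0]\le0.01$ and $I(y_1,\dots,y_u;\Theta)\le\Delta$.*

**Proof:** Given $(P,D)$, the values $\pi'_r(0)$ are independent and uniform. Since $H(\sigma)\le c$,
$$\sum_rH(\pi'_r(0)\mid P,D,\sigma)\ge u\log(a+1)-c.$$
By the conditional independence of $\pi$ and $\pi'$,
$$H(k\mid P,G,i)\ge H(k\mid P,D,\pi,i)=H(\pi'_i(0)\mid P,D,\sigma,i)\ge\log(a+1)-\Delta.$$
The first claim follows because $H(k)\le1+\Pr[k\ne0]\log(a+1)$. For the second, $y=(y_r)$ is independent of $(P,E,i)$. Hence
$$I(y;\Theta)=H(k\mid P,E,i)-H(k\mid P,G,i)\le\Delta.\qquad∎$$

The choice of $x$ depends on the algorithm. We show that the algorithm must nevertheless find it.

**LEMMA 6.4.** *If $W$ is a random multiset of size $2u$, independent of $(X,i,k)$, then*
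$$\Pr[k\ne0\text{ and }\mathrm{ans}(M,A-x+W)=x]\ge0.7.$$

**Proof:** Define
$$F(M,A,z)=\Pr_W[\mathrm{ans}(M,A-z+W)=z],\qquad\bar F(P,A,z)=\mathbb E[F(M,A,z)\mid P,A].$$
The probability in the lemma is $\mathbb E[\mathbf 1_{k\ne0}F(M,A,x)]$.

Given $(P,E)$, the pair $(i,k)$ is independent of $Q$, and hence of $(A,M)$. So (6.3) gives $I(M;E,i,k\mid P,A)\le10^{-4}$. When $k\ne0$, the triple $(E,i,k)$ determines $x$. By Pinsker's inequality,
$$\mathbb E[\mathbf 1_{k\ne0}F(M,A,x)]\ge\mathbb E[\mathbf 1_{k\ne0}\bar F(P,A,x)]-0.01.\tag{6.4}$$

Form $R$ from $E$ by deleting entry $(i,k)$ if $k\ne0$, and the first entry if $k=0$. Put $\hat A=P+x+R+Q$. This equals $A$ when $k\ne0$, so Lemma 6.3 gives
$$\mathbb E[\mathbf 1_{k\ne0}\bar F(P,A,x)]\ge\mathbb E\bar F(P,\hat A,x)-0.01.\tag{6.5}$$

In both cases, $R$ consists of $ua-1$ entries of $G'$ other than entry $(i,0)$. Given $(P,i,x)$, the $v-1$ other entries of $G'$ are independent and uniform, so Lemma 6.1 applies to $R+Q$. Also, $x$ is uniform and independent of $P$. Hence $(P,\hat A,x)$ is within distance $0.01$ of $(P,A,X_{J'})$, where $J'$ is an independent uniform position after $P$.

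Given $X$, the symbol $X_{J'}$ is a uniform member of $A-P$. It is therefore independent of $M$ given $(P,A)$. Using (6.2) and $|P|\le L/100$, we get
$$\mathbb E\bar F(P,\hat A,x)\ge\mathbb E\bar F(P,A,X_{J'})-0.01=\mathbb EF(M,A,X_{J'})-0.01\ge0.72.$$
Combining this with (6.4) and (6.5) proves the lemma. ∎

### 6.4 Proof of Theorem 4

**Choosing the missing symbols.** Let $q_r$ be the density of $y_r$ given $(\Theta,y_{<r})$, and let $d_r$ be its relative entropy. Since $y$ is uniform, the chain rule and Lemma 6.3 give
$$\sum_r\mathbb Ed_r=I(y;\Theta)\le\Delta.\tag{6.6}$$

Let $\Xi=(P,D,\pi,\pi',i,Q)$. Given $\Xi$, draw triples $(e_r,w_r,w'_r)$ independently for the different rows. For row $r$, use the law from Lemma 6.2 for $q_r$, conditioned on its symbol $y$ being $y_r$. Put $W=\sum_r\{w_r,w'_r\}$.

Given $\Theta$, $Q$, $y_{<r}$ and the earlier triples, $y_r$ still has density $q_r$. By Lemma 6.2(a), $\{w_r,w'_r\}$ is then a random multiset. So $W$ is a random multiset independent of $(\Theta,Q)$, which determines $(X,i,k)$. Thus Lemma 6.4 applies to this $W$.

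**Predicting $x$.** Let $\Gamma$ consist of $P$, $Q$, $i$ and all entries of $G'$ except $(i,0)$. Then $x$ is uniform and independent of $\Gamma$. On the other hand, $\Gamma$ determines $PE'Q$, and hence $M$.

Let $k_r=(\pi'_r)^{-1}(\pi_r(0))$ be the column of $G'$ that holds $y_r$. Define $\Omega=(\Omega_1,\dots,\Omega_u)$ by
$$\Omega_r=\begin{cases}(0,w'_r)&\text{if }e_r=0,\\(1,w_r,w'_r,k_r)&\text{if }e_r=1.\end{cases}$$
Since $G$ and $G'$ are equal as multisets,
$$A-x+W=P+Q+(G'-x)+\sum_r\big(\{w_r,w'_r\}-y_r\big).$$

If $e_r=0$, the $r$-th summand is $w'_r$. If $e_r=1$ and $k\ne0$, then $(r,k_r)\ne(i,0)$, so $y_r$ can be read from $\Gamma$ using $k_r$. Thus, whenever $k\ne0$, a fixed rule computes $\mathrm{ans}(M,A-x+W)$ from $(\Gamma,\Omega)$. By Lemma 6.4 and Fano's inequality,
$$0.7\log m-1\le I(x;\Omega\mid\Gamma)\le I(\Xi;\Omega).\tag{6.7}$$

**The information in $\Omega$.** Define a distribution $\lambda$ by
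$$\lambda(0,w')=\frac{1-1/u}{m},\qquad\lambda(1,w,w',j)=\frac1{vm^2}\quad(0\le j\le a).$$
The $\Omega_r$ are independent given $\Xi$, so
$$I(\Xi;\Omega)\le\sum_r\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Omega_r\mid\Xi)\,\big\|\,\lambda\big).$$

Let $\beta_r=O(d_r)$ be the value of $\beta$ for $q_r$. By parts (c) and (d) of Lemma 6.2, the $r$-th relative entropy is at most
$$\log\frac u{u-1}+O(d_r)+\Pr[e_r=1\mid\Xi]\cdot\log\frac v{\beta_r},$$
where the last term is $0$ if $\beta_r=0$. Averaged given $(\Theta,y_{<r})$, the last term becomes
$$\beta_r\log\frac v{\beta_r}=\beta_r\log(uv)+\beta_r\log\frac1{u\beta_r}\le\beta_r\log(uv)+\frac1u.$$

Summing over $r$ and using (6.6),
$$I(\Xi;\Omega)=O(1+\Delta\log(uv))=O\big(\Delta(\Delta+\log s)\big).$$
Together with (6.7), this proves (6.1) and the theorem. ∎
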